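# Convexity Matters When Hessians Are Reused! Optimal Rates with Inexact and Infrequent Hessians for Star-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a star-convex function with Lipschitz Hessian can be minimized when second-order information is inexact and scarce. Kamzolov, Ziu, Agafonov and Takáč proved the same rate for their basic Inexact Cubic Newton method on convex and on star-convex functions, but accelerated it only on convex ones. We ask whether convexity is really needed. With $T$ gradients and $N\le T$ Hessians of accuracy $\delta$, the optimal deterministic error for star-convex functions is
$$\frac{\delta R^2}{T^2}+\frac{L_2R^3}{N^{3/2}T^2},$$
up to logarithmic factors in the numbers of calls. For $N=T$ this is the optimal convex rate, so inexactness does not distinguish the two classes. Reuse does: with exact Hessians, the optimal convex error is smaller by the factor $T/N$. In particular, the rate $T^{-3}$ needs polylogarithmically many Hessians for convex functions, but about $T^{2/3}$ for star-convex ones.

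## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$
from a starting point $x_0$. Norms are Euclidean, $\|h\|_Q^2=\langle Qh,h\rangle$, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

**Assumption 1.1.** The function $f$ has a minimizer $x^*$ with value $f^*$ and $\|x_0-x^*\|\le R$. It is **star-convex**: for all $x\in\mathbb R^d$ and $\alpha\in[0,1]$,
$$f(\alpha x+(1-\alpha)x^*)\le\alpha f(x)+(1-\alpha)f^*.$$

**Assumption 1.2.** We have $f\in C^2$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$ for all $x,y$, where $L_2>0$.

**Assumption 1.3.** A *gradient call* at $x$ returns $f(x)$ and $\nabla f(x)$. A *Hessian call* returns a symmetric matrix $B_x$ with $\|B_x-\nabla^2f(x)\|\le\delta$.

Letting $\alpha\to1$ in Assumption 1.1 gives
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*. \tag{2}$$
This is the gradient inequality of convexity, but only towards $x^*$. It is often enough. Nesterov and Polyak [19] showed that the Cubic Regularized Newton (CRN) method keeps its rate on star-convex functions. Accelerated gradient methods keep theirs up to a logarithm [12].

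### 1.1 Inexact and reused Hessians

Kamzolov et al. [13] analyze Quasi-Newton methods as CRN methods with an inexact Hessian. Their Appendix F extends the basic rate to star-convex functions, while their acceleration assumes convexity. They also name the change of the Hessian between steps as a main difficulty, and leave it aside. Together these suggest a question:

> *Is star-convexity as good as convexity when the curvature information is inexact, or out of date?*

We show that it is as good in the first case and polynomially worse in the second.

**Table 1.** Error with $T$ gradient calls and $N$ Hessian calls, ignoring constants and logarithms. $D_0$ is the radius of the initial level set.

| Reference | Class | Hessians | Error | Optimal |
|---|---|---|---|---|
| [1, 2, 8] | convex | inexact, $N=T$ | $\frac{\delta R^2}{T^2}+\frac{L_2R^3}{T^{7/2}}$ | yes |
| [20] | convex | exact, $N\le T$ | $\frac{L_2R^3}{N^{1/2}T^3}$ | yes |
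| [19] | star-convex | exact, $N=T$ | $\frac{L_2D_0^3}{T^2}$ | no |
| [13] | star-convex | inexact, $N=T$ | $\frac{\delta D_0^2}{T}+\frac{L_2D_0^3}{T^2}$ | no |
| **This work** | star-convex | inexact, $N\le T$ | $\frac{\delta R^2}{T^2}+\frac{L_2R^3}{N^{3/2}T^2}$ | **yes** |

### 1.2 Acceleration without convexity, or how long an old Hessian stays useful

Three obstacles stand in the way of the last row.

**1) Iterates cannot be compared.** Standard acceleration uses the gradient inequality between two iterates, which (2) does not provide. As in first-order methods, we use a line search instead.

**2) The iterates travel too far.** The target rate needs Hessians accurate to order $L_2r$, where $r=R/N^{3/2}$. Between two Hessian calls the iterate moves by about $R/N\gg r$, so Lipschitz continuity is not enough. However, star-convexity limits the *growth* of curvature on the way to $x^*$: if two points have low values, so do their contractions towards $x^*$. A large growth therefore reveals either a much lower point or an error in our estimate of $x^*$.

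**3) The metric changes.** Progress measured in the norm of one Hessian may be lost when the next one arrives. It has to be converted into Euclidean progress.

One procedure, which we call the *ray search*, resolves obstacles 2 and 3.

### 1.3 Related literature

**Star-convex optimization.** Acceleration by low-dimensional searches goes back to Nemirovski and Yudin [18]. It was extended beyond convexity by Guminov and Gasnikov [11] and by Hinder, Sidford and Sohoni [12]. Our line search is a variant of the bisection in [12]. Lee and Valiant [14] treat star-convex functions without smoothness.

**Inexact Hessians.** With exact Hessians, the optimal convex rate is $T^{-7/2}$ [3, 17]. Inexact CRN methods were developed in [10, 13]. The lower bound with the term $\delta R^2/T^2$ is due to Agafonov et al. [1], and it is attained for convex functions in [2, 8].

**Lazy Hessians.** Doikov, Chayti and Jaggi [9] studied the total cost when a Hessian is worth $q$ gradients. For convex functions, Chen et al. [7] obtained the cost $\tilde O(q+q^{13/21}\varepsilon^{-2/7})$. The closest work to ours is by Zhang, Chen, Liu and Zhang [20]. They prove the convex bound
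$$\tilde O\big(q+q^{1/7}(L_2R^3/\varepsilon)^{2/7}\big)\tag{3}$$
and a nearly matching lower bound. In their hard instance a gradient uncovers one coordinate and a Hessian uncovers a block. We use the same counting with a new, nonconvex block.

**Borrowed tools.** Minimizing a quadratic over accumulated cuts comes from level methods [15]. The radius $R/N^{3/2}$ is that of ball acceleration [6]. Turning a failure of convexity into progress follows [4]. The adaptive rotation in our lower bounds is standard [5, 18], and subchains joined by rescaled coordinates appear in [16].

### 1.4 Contribution

- **A near-optimal method for star-convex functions.** It covers all $\delta$ and all $N\le T$. It needs neither bounded level sets nor a Lipschitz gradient (Theorem 2.3).
- **A matching lower bound.** The optimal cost has the factor $q^{3/7}$ in place of the $q^{1/7}$ in (3) (Theorem 3.1, Corollary 4.1). We know of no earlier polynomial gap between the two classes under these assumptions.
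- **Little nonconvexity is enough.** If $\nabla^2f\succeq-\omega I$, the lower bound decreases only like $\omega^{1/3}$ (Theorem 3.2).

The results concern oracle complexity. The method needs $L_2$, $\delta$ and $R$, and its constants are not tuned. The lower bounds are for deterministic methods.

### 1.5 Organization

Section 2 presents the method and Section 3 the lower bounds. Section 4 translates both into total cost. The proofs are in Appendices A–C.

## 2 Accelerated method with inexact and reused Hessians for star-convex functions

After one Hessian call and a linear change of variables, which replaces $R$ by $3R$, we may assume (Lemma A.1) that
$$\|\nabla^2f(x^*)\|\le\delta+L_2R. \tag{4}$$
Fix integers $2\le N\le T$ and put $M_0=L_2+\delta N^{3/2}/R$. The method runs in *stages*. A stage has a parameter $M\ge M_0$ and uses
$$\zeta=\frac R{\sqrt N},\quad r=\frac\zeta N,\quad\lambda=20Mr,\quad\eta=\frac{\lambda\zeta^2}{T^2},\quad\sigma^2=\frac{\eta N}T,\quad\Delta=8N\eta=\frac{160MR^3}{N^{3/2}T^2}. \tag{5}$$
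Note that $\delta\le Mr$, $\zeta/T\le r$ and $\eta\le\lambda r^2$. The aim of a stage is to reduce the error from $2\Delta$ to $\Delta$.

A stage consists of *epochs*. An epoch starts with a point $x$ and an estimate $z$ of $x^*$. To *query* a point means to make a gradient call there. Let $\mathcal B$ be the closed ball of radius $\zeta$ around $z$, let $\mathcal H=\operatorname{conv}(\{x\}\cup\mathcal B)$, and define
$$\mathcal K=\{w:\ \langle\nabla f(p),w-p\rangle\le-\Delta\ \text{ for all }p\text{ queried so far in the epoch}\},\qquad\mathcal W=\mathcal K\cap\mathcal B.$$
By (2), we have $x^*\in\mathcal K$ as long as all queried points have error above $\Delta$. The epoch **succeeds**, and stops at once, when either

- **(S1)** a queried point $p$ has $f(p)\le f(x)-\eta$, or
- **(S2)** the set $\mathcal W$ becomes empty.

An epoch uses two procedures, which are constructed in Appendix A.

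**Lemma 2.1 (line search).** *Let $w\in\mathcal B$, and let $y$ be within $2r$ of $\mathcal H$. With $O(\log T)$ gradient calls, $\mathrm{Line}(y,w)$ finds $\theta\in[0,1]$ and queries $p=y+\theta(w-y)$ such that*
$$f(p)\le f(y)-\theta\Delta/4,\qquad\langle\nabla f(p),w-p\rangle\ge-\Delta/2.$$

**Lemma 2.2 (ray search).** *Let $y\in\mathcal H$, $\|v\|\le r$ and $0\le s\le1/N$. Put*
$$\varphi_t(w)=\tfrac12\sum_\pm f\big((1-t)(y\pm v)+tw\big),$$
*and suppose that the constant $\varphi_0$ is at most $f(x)+2\lambda r^2$. With $O(\log T)$ Hessian calls and $O(\log^2T)$ gradient calls, $\mathrm{Ray}(y,v,s)$ either makes the epoch succeed, or returns a point $w$ that was in $\mathcal W$ at the start of the call and satisfies*
$$\varphi_s(w)\le\varphi_0+\lambda s^2\zeta^2.$$
*In the second case, if $s>0$, it also returns the oracle's matrix $B$ at $(1-s)y+sz$, and $B\succeq-\frac\lambda2I$.*

Star-convexity gives $\varphi_s(x^*)\le\varphi_0$. So unless it ends the epoch, the ray search finds a point of $\mathcal W$ that behaves like $x^*$ on two prescribed rays.

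**Algorithm 1: Epoch$(x,z)$**, interrupted as soon as (S1) or (S2) holds.

1. Let $(w',B)=\mathrm{Ray}(x,0,1/T)$. Set $\bar x=x+\frac{z-x}T$, $\ x'=x+\frac{w'-x}T$, and $Q=B+\frac32\lambda I$.
2. Define $\psi(w)=f(\bar x)+\frac1T\langle\nabla f(\bar x),w-z\rangle+\frac1{2T^2}\|w-z\|_Q^2$. Query $x+\frac{w^\circ-x}T$, where $w^\circ=\arg\min_{\mathcal B}\psi$. Set $y=x'$ and $\tau=0$.
3. Let $w=\arg\min_{\mathcal W}\psi$. If $\psi(w)>f(x)+2\eta$, call $\mathrm{Ray}(x,0,1/T)$. *(Exit I)*
4. Let $(p,\theta)=\mathrm{Line}(y,w)$. Set $\tau\leftarrow\tau+\theta(1-\tau)$ and $\gamma=\|\nabla f(p)\|_{Q^{-1}}$.
5. If $\gamma\le16\sigma$, set $y=p$ and go to line 3. *(Cutting step)*
6. Let $h=-\frac\sigma\gamma Q^{-1}\nabla f(p)$. If $f(p+h)\le f(p)-\sigma^2$, set $y=p+h$ and go to line 3. *(Descent step)*
7. Let $v=\frac{r\sqrt\lambda}\sigma h$ and $w''=\mathrm{Ray}(x',v,\tau)$. Query $u=x'+\tau(w''-x')$. *(Exit II)*

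All cutting and descent steps reuse the same matrix $Q$. We will show that each exit forces success.

**Algorithm 2: Accelerated Ray Search method**

1. Query $x_0$ and set $J=\lceil\frac72\log_2T\rceil$.
2. For $j=J,J-1,\dots,0$, set $M=2^jM_0$ and $z=x_0$, let $x$ be the best point queried so far, and repeat the following $9N$ times.
   - Run Epoch$(x,z)$.
   - After (S1), replace $x$ by the point found.
   - Otherwise, if $\mathcal K\neq\emptyset$, move $z$ a distance $\zeta$ towards its projection onto $\mathcal K$.
3. Return the best queried point $\hat x$.

**Theorem 2.3.** *Let Assumptions 1.1–1.3 hold and $2\le N\le T$. Algorithm 2 makes $O(T\log^3T)$ gradient calls and $O(N\log^2T)$ Hessian calls, and*
$$f(\hat x)-f^*\le O(1)\left(\frac{\delta R^2}{T^2}+\frac{L_2R^3}{N^{3/2}T^2}\right).$$

Taking $N=T$ accelerates both terms of the star-convex rate in [13]. It also replaces the radius of the level set by the initial distance. For $\delta>0$, the bound stops improving once $N$ is of order $(L_2R/\delta)^{2/3}$.

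## 3 Lower bounds for star-convex functions

In this section a method may choose the place and the type of every call adaptively. The letter $c$ denotes positive absolute constants.

**Theorem 3.1.** *Let $1\le N\le T$ and $d\ge9T$. For every deterministic method with at most $T$ gradient calls and $N$ Hessian calls, there is an instance of Assumptions 1.1–1.3 on which its output satisfies*
$$f(\hat x)-f^*\ge c\left(\frac{\delta R^2}{T^2}+\frac{L_2R^3}{N^{3/2}T^2}\right).$$

The hard function is a chain of blocks of length $n\approx T/N$. For $w\in\mathbb R^n$, put $w_0=0$ and $a_i=w_i-w_{i-1}$. The block is
$$\Phi(w)=\sum_{i=1}^na_i^2S_i,\qquad S_i=\Big(\|a\|^2+\sum_{l\le i}w_l^2\Big)^{1/2}. \tag{6}$$
Without the inner sum, $\Phi$ would be the convex function $\|a\|^3$, and reaching $w_n=1$ would cost $n^{-3/2}$. The inner sum stiffens each link according to the displacement accumulated before it. This raises the cost to order $n^{-1/2}$, while the Lipschitz constant of the Hessian stays bounded. Convexity is lost. Star-convexity survives, because $\Phi$ is nonnegative and homogeneous of degree three.

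The star-convex analysis in [13] uses matrices $B_x\succeq0$ with $B_x-\delta_{low}I\preceq\nabla^2f(x)$. This limits the negative curvature of $f$. The next theorem allows for such a limit.

**Theorem 3.2.** *Let $N,T,d$ and the method be as in Theorem 3.1, and let $0<\omega\le L_2R/N^{3/2}$. There is an instance with exact Hessians and $\nabla^2f\succeq-\omega I$ everywhere on which*
$$f(\hat x)-f^*\ge c\,\frac{\omega^{1/3}(L_2R)^{2/3}R^2}{NT^2}.$$

The same bound holds if the oracle returns only the positive part of the Hessian. That oracle meets the assumption of [13] with $\delta_{low}=\omega$. The bound exceeds the exact-Hessian convex rate once $\omega\gg L_2RN^{3/2}/T^3$. It is tight at the largest allowed $\omega$; we do not know whether it is tight for intermediate values.

## 4 The price of a Hessian

Let a gradient call cost $1$ and a Hessian call cost an integer $q\ge1$.

**Corollary 4.1.** *Under Assumptions 1.1–1.3, an $\varepsilon$-solution can be found at cost*
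$$\tilde O\left(q+\sqrt{\frac{\delta R^2}\varepsilon}+q^{3/7}\Big(\frac{L_2R^3}\varepsilon\Big)^{2/7}\right).$$
*If $q^2<cL_2R^3/\varepsilon$, this is optimal for deterministic methods in high dimension, up to logarithms.*

For $\delta=0$, comparison with (3) shows that giving up convexity costs a factor $q^{2/7}$. Taking $q\approx(L_2R^3/\varepsilon)^{1/3}$ in (3) gives the rate $\tilde O(T^{-3})$ for convex functions with polylogarithmically many Hessians. By Theorems 2.3 and 3.1, star-convex functions need $\tilde\Theta(T^{2/3})$ Hessians for that rate.

Restarts handle the $\mu$-strongly star-convex class of [13]. In that class, $\frac{\alpha(1-\alpha)\mu}2\|x-x^*\|^2$ is subtracted from the right-hand side in Assumption 1.1.

**Corollary 4.2.** *For a $\mu$-strongly star-convex function and $\varepsilon\le\mu R^2/8$, an $\varepsilon$-solution can be found at cost*
$$\tilde O\left(q^{3/7}\Big(\frac{L_2R}\mu\Big)^{2/7}+\Big(q+\sqrt{\frac\delta\mu}\Big)\log\frac{\mu R^2}\varepsilon\right).$$

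## A Proofs of Section 2

The proof has four parts:

- Lemma A.1 justifies the normalization (4).
- We fix a precision for the bisections and prove Lemmas 2.1 and 2.2.
- Lemma A.2 shows that every epoch succeeds.
- Counting epochs gives Theorem 2.3.

**Lemma A.1.** *One gradient call and one Hessian call reduce problem (1) to a problem that satisfies (4) and Assumptions 1.1–1.3, with $3R$ in place of $R$.*

*Proof.* Put $\Gamma=\delta+L_2R$. On the segment $[x_0,x^*]$ we have $\|\nabla^2f-B_{x_0}\|\le\Gamma$. Since $\nabla^2f(x^*)\succeq0$, the matrix $P=2I+B_{x_0}/\Gamma$ satisfies $P\succeq I$ and $\nabla^2f(x^*)\preceq\Gamma P$.

Let $x_1=x_0-(\Gamma P)^{-1}\nabla f(x_0)$. Since $\nabla f(x^*)=0$,
$$\Gamma\|P(x^*-x_1)\|\le\|\nabla f(x_0)+B_{x_0}(x^*-x_0)\|+2\Gamma R\le3\Gamma R.$$
The function $y\mapsto f(x_1+P^{-1/2}y)$ is star-convex. Its minimizer $P^{1/2}(x^*-x_1)$ has norm at most $3R$, and its Hessian there has norm at most $\Gamma$. As $\|P^{-1/2}\|\le1$, the constants $L_2$ and $\delta$ remain valid. We start from $y=0$. ∎

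**Precision of the bisections.** We will see that every call of an epoch is made within $13r$ of $\mathcal H$. In one stage $z$ moves by at most $9N\zeta$, so $\mathcal B$ stays within $11\sqrt NR$ of $x^*$. By induction over the $9N(J+1)$ epochs, the $13r$-neighborhood of $\mathcal H$ stays within distance
$$D=\big(11\sqrt N+117(J+1)\big)R$$
of $x^*$. In this ball, (4) gives $\|\nabla^2f\|\le2MD$. Along any segment of the ball, parametrized by $[0,1]$, the second derivative of $f$ is therefore at most $\Lambda=8MD^3$.

Let $\iota$ be the largest power of $1/2$ such that
$$\Lambda\iota\le\Delta/2,\qquad2D\iota\le r. \tag{7}$$
By (5), $\log(1/\iota)=O(\log T)$.

*Proof of Lemma 2.1.* Put $\phi(\theta)=f(y+\theta(w-y))$, and call $\theta$ good if $\phi(\theta)\le\phi(0)-\theta\Delta/4$. If $1$ is good, take $p=w$. Otherwise $0$ is good and $1$ is not, so bisection finds a good $\theta$ for which $\theta+\iota$ is not good. Then $\phi(\theta+\iota)-\phi(\theta)>-\iota\Delta/4$, and hence
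$$\phi'(\theta)\ge-\Delta/4-\Lambda\iota/2\ge-\Delta/2.$$
Finally, $\langle\nabla f(p),w-p\rangle=(1-\theta)\phi'(\theta)$. ∎

*Proof of Lemma 2.2.* Let $\mathcal W_0$ be the set $\mathcal W$ at the start of the call. It is nonempty, convex and compact. If $s=0$, return any of its points. Otherwise, for $t\in[0,s]$ and $w\in\mathcal B$, define
$$p_\pm(t,w)=(1-t)(y\pm v)+tw,\qquad c_t=(1-t)y+tz,$$
$$F_t(w)=\varphi_t(w)+\frac{\lambda st}2\|w-z\|^2,\qquad G_t(w)=\frac12\sum_\pm\nabla f(p_\pm(t,w))+\lambda s(w-z).$$
The minimization of $F_t$ is modeled on the Hopf–Lax formula. We have $\nabla F_t=tG_t$ and $\|p_\pm(t,w)-c_t\|\le r+s\zeta\le2r$. Therefore
$$\|\nabla^2f(p_\pm(t,w))-B_{c_t}\|\le3Mr\le\lambda/4. \tag{8}$$
Call $t$ *regular* if $t=0$ or $B_{c_t}\succeq-\frac\lambda2I$.

**Step 1: solving at a regular $t$.** Put $P=tB_{c_t}+\lambda sI\succeq\frac{\lambda s}2I$. By (8), $F_t$ is convex on $\mathcal B$, and $E(w)=G_t(w)-Pw$ is $\frac{\lambda s}4$-Lipschitz there. From any $w^0\in\mathcal W_0$, iterate
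$$w^{k+1}=\arg\min_{w\in\mathcal W_0}\Big\{\tfrac12\|w\|_P^2+\langle E(w^k),w\rangle\Big\}.$$
The minimizer is a $\frac2{\lambda s}$-Lipschitz function of the linear term. So the iteration contracts by the factor $1/2$, and $\|w^{k+1}-w^k\|\le2^{1-k}\zeta$. For every $w\in\mathcal W_0$, optimality gives
$$\langle G_t(w^{k+1}),w-w^{k+1}\rangle\ge\langle E(w^{k+1})-E(w^k),w-w^{k+1}\rangle\ge-2^{-k}\lambda s\zeta^2.$$
Put $\nu=\iota\Delta/4$. After $O(\log T)$ iterations we obtain $w_t\in\mathcal W_0$ such that, for all $w\in\mathcal W_0$,
$$\langle G_t(w_t),w-w_t\rangle\ge-\nu,\qquad F_t(w)\ge F_t(w_t)-s\nu. \tag{9}$$
The second inequality follows from the first by convexity. We query both points $p_\pm(t,w_t)$.

**Step 2: bisection.** Call $t$ *good* if it is regular and $F_t(w_t)\le\varphi_0+\lambda st\zeta^2$. The value $0$ is good. If $s$ is good, return $w_s$ and $B_{c_s}$.

Otherwise, bisection finds a good $t$ such that $t'=t+\iota s$ is not good. This takes $O(\log T)$ trials, each with at most one Hessian call and $O(\log T)$ gradient calls. Write $p_\pm=p_\pm(t,w_t)$ and $g_\pm=\nabla f(p_\pm)$. We show that the epoch now succeeds.

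**Case 1: $t'$ is not regular.** There is a unit vector $e$ with $\langle B_{c_{t'}}e,e\rangle<-10Mr$. Let $p$ be whichever of $p_\pm$ has the smaller value. Since $t$ is good,
$$f(p)\le\varphi_0+\lambda r^2\le f(x)+3\lambda r^2.$$
By (7), $\|p-c_{t'}\|\le3r$, so $\langle\nabla^2f(p)e,e\rangle<-6Mr$. Query the two points $p\pm12re$. By Taylor's formula, the mean of their values is at most
$$f(p)-3Mr(12r)^2+\tfrac M6(12r)^3=f(p)-7.2\lambda r^2<f(x)-\eta.$$
Thus (S1) holds.

**Case 2: $t'$ is regular.** We use (9) at $t'$, together with the fact that $t$ is good and $t'$ is not:
$$F_{t'}(w_t)\ge F_{t'}(w_{t'})-s\nu>F_t(w_t)+\iota s\cdot\lambda s\zeta^2-s\nu.$$
With $w_t$ held fixed, the second derivative of $F$ in $t$ is at most $\Lambda$. Its first derivative at $t$ is therefore at least
$$\lambda s\zeta^2-\nu/\iota-\Lambda\iota s/2\ge\lambda s\zeta^2-\Delta/2.$$
This derivative equals $X+\frac{\lambda s}2\|w_t-z\|^2$, where $X=\frac12\sum_\pm\langle g_\pm,w_t-(y\pm v)\rangle$. Hence
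$$X\ge\tfrac12\lambda s\zeta^2-\tfrac12\Delta.$$
Now take any $w\in\mathcal W_0$. By (9) and the inequality $\langle a,b\rangle\le\|a+b\|^2/4$,
$$Y:=\frac12\sum_\pm\langle g_\pm,w-w_t\rangle\ge-\nu-\lambda s\langle w_t-z,w-w_t\rangle\ge-\nu-\tfrac14\lambda s\zeta^2.$$
Since $t\le1/2$, we obtain
$$\frac12\sum_\pm\langle g_\pm,w-p_\pm\rangle=(1-t)X+Y\ge-\Delta/2-\nu>-\Delta.$$
So every $w\in\mathcal W_0$ violates the cut at $p_+$ or the cut at $p_-$. Thus (S2) holds.

All calls of the procedure were made within $13r$ of $\mathcal H$. ∎

**Lemma A.2.** *Every epoch succeeds after $O(T/N)$ line searches and at most two ray searches.*

*Proof.* We follow the epoch while it has not yet succeeded.

**The model.** Line 1 gives
$$f(x')\le f(x)+\eta,\qquad\|x'-\bar x\|\le r,\qquad Q\succeq\lambda I.$$
Within distance $2r$ of $\bar x$ we have $\|\nabla^2f-B\|\le\lambda/4$, so
$$Q-2\lambda I\preceq\nabla^2f\preceq Q. \tag{10}$$
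As $x+(w-x)/T=\bar x+(w-z)/T$, it follows that
$$\psi(w)-\eta\le f\Big(x+\frac{w-x}T\Big)\le\psi(w)\qquad\text{for all }w\in\mathcal B. \tag{11}$$
The query in line 2 did not produce (S1). Hence $\psi>f(x)-\eta$ on $\mathcal B$.

**Descent steps and the position of the iterate.** The successive values of $f$ at $y$ and $p$ do not increase. They start at or below $f(x)+\eta$ and stay above $f(x)-\eta$. So there are at most $2\eta/\sigma^2=2T/N$ descent steps, and
$$\tau\le\sum\theta\le8\eta/\Delta=1/N.$$
Each step $h$ has $\|h\|_Q=\sigma$, so $\|h\|\le\sigma/\sqrt\lambda\le\zeta/T$. The accepted steps thus have total length at most $2r$. By induction, each $y$ and $p$ has the form
$$(1-\tau)x'+\tau\bar w+e,\qquad\bar w\in\mathcal B,\quad\|e\|\le2r. \tag{12}$$
In particular, Lemma 2.1 applies, and all calls outside the ray searches are within $3r$ of $\mathcal H$.

**Cutting steps.** The set $\mathcal W$ only shrinks, so its minimum of $\psi$ never decreases. Let $w_+$ be the minimizer after a cutting step. Then
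$$\langle\nabla f(p),w_+-p\rangle\le-\Delta,\qquad\langle\nabla f(p),w-p\rangle\ge-\Delta/2.$$
Since $\gamma\le16\sigma$ and $\Delta=8T\sigma^2$, this gives $\|w_+-w\|_Q\ge T\sigma/4$. By the optimality of $w$,
$$\psi(w_+)\ge\psi(w)+\frac{\|w_+-w\|_Q^2}{2T^2}\ge\psi(w)+\frac{\sigma^2}{32}.$$
Before Exit I, $\psi(w)$ lies in an interval of length $3\eta$. So there are at most $96T/N+1$ cutting steps.

It remains to show that both exits end in success.

**Exit I.** By (11), every $w\in\mathcal W$ has $f(x+(w-x)/T)>f(x)+\eta$. The ray search cannot return a point, so it makes the epoch succeed.

**Exit II.** Here $\langle\nabla f(p),h\rangle<-16\sigma^2$ and $f(p+h)>f(p)-\sigma^2$. Hence some $p'\in[p,p+h]$ has $\langle\nabla^2f(p')h,h\rangle>30\sigma^2$. The rescaled vector $v$ satisfies
$$\|v\|_Q^2=\lambda r^2,\qquad\|v\|\le r,\qquad\langle\nabla^2f(p')v,v\rangle>30\lambda r^2.$$
By (10), the mean of $f(x'\pm v)$ is at most $f(x')+\frac12\lambda r^2\le f(x)+\frac32\lambda r^2$. So Lemma 2.2 applies. If the ray search returns a point, then
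$$\frac12\sum_\pm f\big(u\pm(1-\tau)v\big)\le f(x)+\tfrac52\lambda r^2.$$
By (12), $\|u-p\|\le2\tau\zeta+2r\le4r$. The segment joining the points $u\pm(1-\tau)v$ is therefore within $6r$ of $p'$. On this segment,
$$\langle\nabla^2f\,v,v\rangle\ge30\lambda r^2-6Mr^3\ge28\lambda r^2.$$
Since $1-\tau\ge1/2$, the mean above exceeds $f(u)$ by at least $\frac12\cdot\frac14\cdot28\lambda r^2=\frac72\lambda r^2$. Thus $f(u)\le f(x)-\lambda r^2\le f(x)-\eta$, and (S1) holds. ∎

*Proof of Theorem 2.3.* Consider a stage that starts with $f(x)-f^*\le2\Delta$. Suppose that every point queried up to the end of this stage has error above $\Delta$. Then fewer than $\Delta/\eta=8N$ of its epochs end with (S1).

In each of its other epochs, $x^*\in\mathcal K$ and $\operatorname{dist}(z,\mathcal K)>\zeta$. The unit vector $e$ from $z$ towards its projection onto $\mathcal K$ therefore has $\langle e,x^*-z\rangle>\zeta$. Hence
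$$\|z+\zeta e-x^*\|^2<\|z-x^*\|^2-\zeta^2.$$
So there are fewer than $R^2/\zeta^2=N$ such epochs. This contradicts the total of $9N$. The stage therefore ends with best error at most $\Delta$.

By (4), $f(x_0)-f^*\le M_0R^3$, which is below the first value of $\Delta$. The value of $\Delta$ halves from one stage to the next. Its last value is
$$160\left(\frac{L_2R^3}{N^{3/2}T^2}+\frac{\delta R^2}{T^2}\right).$$
There are $O(N\log T)$ epochs. By Lemma A.2, each uses $O(\log T)$ Hessian calls and $O(\frac TN\log T+\log^2T)$ gradient calls. ∎

## B Proofs of Section 3

We first establish two properties of the block (6).

**Lemma B.1.** *The function $\Phi$ is $C^2$, its gradient and Hessian vanish at $0$, and its Hessian is $150$-Lipschitz.*

*Proof.* Each $S_i$ is a Euclidean norm of $w$, with $\|a\|\le S_i\le\sqrt5\|w\|$. So $\Phi$ is smooth away from $0$. The claims at $0$ follow from homogeneity of degree three.

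Differentiate at $w\ne0$ along a unit vector. The formulas for the derivatives of a Euclidean norm give
$$\|a'\|\le2,\qquad|S_i'|\le\sqrt5,\qquad0\le S_i''\le\frac5{S_i},\qquad|S_i'''|=\frac{3|S_i'|S_i''}{S_i}\le\frac{15\sqrt5}{S_i^2}.$$
Using $S_i\ge\|a\|$, we get
$$|\Phi'''|=\Big|\sum_i\big(6a_i'^2S_i'+6a_ia_i'S_i''+a_i^2S_i'''\big)\Big|\le24\sqrt5+60+15\sqrt5<150.$$
On a Euclidean space, a symmetric trilinear form attains its norm on the diagonal. This proves the Lipschitz bound on segments that avoid $0$, and continuity extends it to all segments. ∎

**Lemma B.2.** *For all $w\in\mathbb R^n$, we have $\Phi(w)\ge|w_n|^3/(31\sqrt n)$.*

*Proof.* Let $w\ne0$ and $S_0=\|a\|$. We have $S_i^2=S_{i-1}^2+w_i^2$ and $w_i^2\le2(w_{i-1}^2+a_i^2)\le2S_{i-1}^2$. Hence $S_i\le\sqrt3S_{i-1}$. By convexity of the fourth power,
$$\begin{aligned}\frac{w_i^4}{S_i}-\frac{w_{i-1}^4}{S_{i-1}}&=\frac{w_i^4-w_{i-1}^4}{S_{i-1}}-\frac{w_i^6}{S_{i-1}S_i(S_i+S_{i-1})}\\&\le\frac1{S_{i-1}}\Big(4|w_i|^3|a_i|-\frac{w_i^6}{2S_i^2}\Big)\le\frac{8a_i^2S_i^2}{S_{i-1}}\le8\sqrt3\,a_i^2S_i.\end{aligned}$$
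Sum this up to an index $i$ at which $|w_i|$ takes its maximum $W$. Since $S_i\le\sqrt{5n}\,W$, we get $W^3\le8\sqrt{15n}\,\Phi(w)$. ∎

*Proof of Theorem 3.1.* Assume $x_0=0$. It suffices to prove each of the two terms separately. We start with the $L_2$ term, using exact Hessians.

**The chain.** Put $n=\lceil T/N\rceil$, $m=3N$ and $K=nm\le6T$. For $x\in\mathbb R^K$, set $\xi_0=1$ and, for $1\le i\le K$,
$$\xi_i=\begin{cases}x_i/\sqrt n,&n\text{ divides }i,\\x_i,&\text{otherwise.}\end{cases}$$
Define
$$F(x)=\sum_{j=0}^{m-1}\Phi(w^j),\qquad w^j_i=\xi_{jn+i}-\xi_{jn}\quad(1\le i\le n).$$
Let $x^\circ$ be the point at which all $\xi_i=1$. Then $\|x^\circ\|^2\le2K$. The function $F$ is nonnegative and homogeneous of degree three about $x^\circ$. So it is star-convex, with minimum $0$.

We can write $w^j=A_j(x-x^\circ)$ with linear maps $A_j$. The scaling of the junction coordinates gives $\sum_j\|A_jh\|^2\le4\|h\|^2$. By Lemma B.1, $\nabla^2F$ is Lipschitz with constant $150\cdot2\cdot4=1200$.

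If $x_K=0$, then $\sum_jw_n^j=-1$. Lemma B.2 and Hölder's inequality then give
$$F(x)\ge\frac1{31\sqrt n\,m^2}. \tag{13}$$

**What a call reveals.** Suppose $x_i=0$ for all $i>k$.

- Blocks with $jn>k$ have $w^j=0$, so they contribute nothing to the gradient or the Hessian. Hence $\nabla^2F(x)$ is supported on the first $k+n$ coordinates.
- In the other blocks, a term $a_i^2S_i$ with $jn+i\ge k+2$ has $a_i=0$ and zero gradient. The remaining terms involve the coordinates beyond $k+1$ only through the squares $(\xi_l-\xi_{l-1})^2$ with $l\ge k+2$. These squares have zero gradient at $x$. Hence $\nabla F(x)$ is supported on the first $k+1$ coordinates.

**The rotation.** Put $\rho=R/\sqrt{2K}$ and
$$f(x)=\frac{L_2\rho^3}{1200}F(U^\top x/\rho),$$
where $U\in\mathbb R^{d\times K}$ has orthonormal columns. This function satisfies Assumptions 1.1 and 1.2 with $x^*=\rho Ux^\circ$.

We choose the columns in order as the method runs: one at each gradient call, and $n$ at each Hessian call. Every new column is orthogonal to the earlier columns and to all call points so far, including the current one. By the support properties, each answer depends only on columns that are already fixed.

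At most $T+nN<K$ columns are fixed in this way. Choose the remaining ones orthogonal to all call points and to $\hat x$. This is possible because $d\ge K+T+N+1$. The last coordinate of $U^\top\hat x$ is then zero, and (13) gives
$$f(\hat x)-f^*\ge c\,\frac{L_2R^3}{n^2m^{7/2}}\ge c\,\frac{L_2R^3}{N^{3/2}T^2}.$$

**The $\delta$ term.** This is the classical quadratic example [1, 18]. Take $K=T+1$ and
$$F(x)=\tfrac12(x_1-1)^2+\tfrac12\sum_{i=2}^K(x_i-x_{i-1})^2.$$
Put $\rho=R/\sqrt K$ and $f(x)=\frac{\delta\rho^2}4F(U^\top x/\rho)$. Then $\|\nabla^2f\|\le\delta$, so the oracle may always return $B_x=0$. The same rotation, with one column per gradient call, keeps the last coordinate zero. Hence $f(\hat x)-f^*\ge\delta R^2/(8K^2)$. ∎

*Proof of Theorem 3.2.* We keep the chain and change the block. Fix a smooth nondecreasing function $\chi_1$ that equals $S$ on $[0,1]$ and is constant on $[2,\infty)$. For $\kappa\in(0,1]$, put $b=\kappa\sqrt n/m$ and $\chi(S)=b\chi_1(S/b)$. Define
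$$\tilde\Phi(w)=\sum_ia_i^2\chi(\tilde S_i)+A\|a\|^3,\qquad\tilde S_i^2=\|a\|^2+\kappa^2\sum_{l\le i}w_l^2,$$
where $A$ is an absolute constant chosen below.

We have $\tilde\Phi\ge0$ and $\tilde\Phi(\alpha w)\le\alpha^2\tilde\Phi(w)$ for $\alpha\in[0,1]$. So the chain is star-convex. Near $0$, the block is homogeneous of degree three. Also $|\chi^{(k)}(S)|=O(S^{1-k})$ for $k=1,2,3$, so the computation in Lemma B.1 gives an $O(1)$-Lipschitz Hessian. The support properties hold for the same reasons as before.

**Negative curvature.** Differentiate along a unit vector, and put $E=\|a'\|^2+\kappa^2$. Then $\tilde S_i'^2\le E$. In the second derivative of $\sum_ia_i^2\chi(\tilde S_i)$, the only terms that can be negative are
$$\sum_i\Big(4a_ia_i'\,\chi'(\tilde S_i)\tilde S_i'+a_i^2\,\chi''(\tilde S_i)\tilde S_i'^2\Big).$$
This sum is at most $C_1\|a\|E$ in absolute value, for an absolute constant $C_1$. It vanishes when $\|a\|\ge2b$. The second derivative of $\|a\|^3$ is at least $3\|a\|\|a'\|^2$. With $A=C_1/3$, we get
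$$\nabla^2\tilde\Phi\succeq-2C_1b\kappa^2I.$$

**Cost of crossing a block.** Put $W=|w_n|$. The sequence $\tilde S_i$ is nondecreasing. Let $k$ be the last index with $\tilde S_k\le b$, or $k=0$ if there is none.

- If $|w_k|\ge W/2$, apply Lemma B.2 to $(w_1,\dots,w_k)$. The weights $S_i$ of this shorter vector are at most $\tilde S_i/\kappa$. So $\tilde\Phi(w)\ge\kappa W^3/(248\sqrt n)$.
- Otherwise $\sum_{i>k}a_i^2\ge W^2/(4n)$, and $\chi(\tilde S_i)\ge b$ for $i>k$. So $\tilde\Phi(w)\ge bW^2/(4n)$.

In both cases, $\tilde\Phi(w)\ge c\kappa W/(\sqrt n\,m^2)$ whenever $W\ge1/(2m)$. If $x_K=0$, the blocks with $W\ge1/(2m)$ have $\sum W\ge1/2$. So (13) holds with an extra factor $c\kappa$.

Rescale and rotate as before. For an absolute constant $C_2\ge1$, we obtain
$$\nabla^2f\succeq-C_2\kappa^3\frac{L_2R}{N^{3/2}}I,\qquad f(\hat x)-f^*\ge c\kappa\frac{L_2R^3}{N^{3/2}T^2}.$$
The choice $\kappa^3=\omega N^{3/2}/(C_2L_2R)$ completes the proof. ∎

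## C Proofs of Section 4

*Proof of Corollary 4.1.* Put $Z=L_2R^3/\varepsilon$. For a large absolute constant $C$, apply Theorem 2.3 with
$$N=1+\big\lceil(CZ/q^2)^{2/7}\big\rceil,\qquad T=qN+\Big\lceil\sqrt{C\delta R^2/\varepsilon}\Big\rceil.$$
The error is at most $\varepsilon$, and the cost is $\tilde O(T)$.

Conversely, suppose that a method always reaches error $\varepsilon$ at an integer cost of at most $V\ge1$. Theorem 3.1 with $N=T=V$ gives $V\ge c\sqrt{\delta R^2/\varepsilon}$. With $N=\lceil V/q\rceil$ and $T=qN$, it gives $N^{7/2}\ge cZ/q^2$.

If $q^2<cZ$, this forces $N\ge2$, and so $V\ge qN/2$. Thus $V\ge q$ and $V\ge cq^{3/7}Z^{2/7}$. ∎

*Proof of Corollary 4.2.* In the definition of strong star-convexity, bound the left-hand side below by $f^*$, divide by $\alpha$, and let $\alpha\to0$. This gives $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$.

Put $R_k=2^{-k}R$. A run with distance bound $R_k$ and accuracy $\mu R_k^2/8$ therefore ends within $R_{k+1}$ of $x^*$. By Corollary 4.1, it costs
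$$\tilde O\Big(q+\sqrt{\delta/\mu}+q^{3/7}(L_2R_k/\mu)^{2/7}\Big).$$
Summing over $O(\log(\mu R^2/\varepsilon))$ runs proves the claim. ∎
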